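\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\true}[1]{\underline{#1}}
\newcommand{\nQ}{\tilde{Q}}
\newcommand{\tQ}{\true{Q}}
\newcommand{\dEdges}{\overrightarrow{\mathcal{E}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\myParagraph}[1]{{\bf #1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Orthogonal}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}

\title{A Primal Proof of Exactness for Synchronization over the Special Euclidean Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pose-graph SLAM and camera pose estimation both ask for poses $x_1, \dotsc, x_n \in \SE(d)$ that best explain noisy measurements of some of the transforms $x_i^{-1} x_j$. Rosen, Carlone, Bandeira and Leonard proved that below a positive noise threshold, a semidefinite relaxation of this problem has a unique solution, and that this solution yields an \emph{exact} maximum-likelihood estimate. Their proof, like its later generalizations, constructs a dual certificate and controls its spectrum. We give a short proof of the full theorem that uses \emph{no derivatives, Lagrange multipliers or duality}. We round the first block row of a minimizer to orthogonal matrices, and check with the triangle inequality that this would lower the cost unless the minimizer already had rank $d$. The argument is self-contained and gives an explicit threshold.
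\end{abstract}

\section{Introduction}

A robot that builds a map must estimate its own poses from noisy measurements of the motions between them. The maximum-likelihood formulation of this task is nonconvex, so local search can return a badly wrong answer without warning. The \emph{SE-Sync} algorithm of Rosen, Carlone, Bandeira and Leonard \cite{Rosen2016Certifiably} solves a semidefinite relaxation instead. Its justification is an \emph{exactness theorem} \cite[Proposition~1]{Rosen2016Certifiably}: at sufficiently low noise, the relaxation has just one solution, and that solution is the Gram matrix of a maximum-likelihood estimate of the rotations. This paper gives an elementary proof of that theorem.

\myParagraph{Related Work}
The original proof \cite[Appendix~C]{Rosen2019SESync} follows the dual-certificate strategy that Bandeira, Boumal and Singer used for angular synchronization \cite{Bandeira2017Tightness}. It introduces gauge-invariant metrics, derives a certificate matrix from the first-order optimality conditions, analyzes the noiseless problem, bounds the estimation error, and concludes by continuity. The most economical general argument we know is that of Cifuentes, Agarwal, Parrilo and Thomas \cite[Theorem~4.4]{Cifuentes2022Local}, which treats rank-one liftings of quadratic programs and counts $\SE(d)$ synchronization among its applications. It shows that the perturbed minimizers converge, obtains small multipliers from a constraint qualification, tracks the eigenvalues of the Hessian of the Lagrangian, and applies complementary slackness.

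A second line of work seeks explicit thresholds. For orthogonal synchronization without translations, these were obtained by Ling \cite{Ling2020Solving} on complete graphs and by McRae and Boumal \cite{McRae2024Benign} on general graphs, through an analysis of second-order critical points. Ding, Chen, Cao and Yang \cite{Ding2026Global} treat planar pose graphs, and Guzel, McRae and Zhang \cite[Lemma~8]{Guzel2026Spectral} treat phase synchronization with a positive semidefinite cost; both use dual certificates. The condition in \cite{Guzel2026Spectral} compares the residual of the ground truth with a spectral gap, and is the closest in form to our Proposition~\ref{criterion}.

\myParagraph{Contribution}
We prove the exactness theorem for every dimension and every connected graph by comparing a minimizer of the relaxation with its own rounding. One chain of inequalities, \eqref{key} below, replaces the optimality conditions, the certificate, the bound on the multipliers and the eigenvalue count. Uniqueness and the signs of the determinants then take a few lines each. The only matrix facts required are square roots and the singular value decomposition, and no result of the papers above is invoked.

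The ingredients are individually familiar. Orthogonalizing blocks by the singular value decomposition is the usual rounding step (cf.\ \cite[Algorithm~1]{Rosen2016Certifiably}), and an estimate is read off the first block row in, e.g., \cite{Tian2021Distributed}. Weighing a penalty against a Lipschitz constant is the principle of exact penalization \cite[Proposition~2.4.3]{Clarke1983Optimization}. Exactness for other classes of quadratic programs has been proved by improving a putative minimizer \cite{Kilinc2021Exactness}. The midpoint argument for uniqueness is standard, and the two facts that we verify about noiseless data are known \cite[Appendix~C.3]{Rosen2019SESync}. To our knowledge, what is new is the comparison \eqref{key} and the resulting proof without a certificate.

\section{Problem formulation}

Let $G = (\mathcal{V}, \mathcal{E})$ be a connected graph with nodes $1, \dotsc, n$, where $n \ge 2$, and $m$ edges, and let $\dEdges$ be an orientation of its edges. Node $i$ carries a latent pose $(\true{t}_i, \true{R}_i) \in \R^d \times \SO(d)$. Edge $(i,j) \in \dEdges$ carries weights $\kappa_{ij}, \tau_{ij} > 0$\footnote{Positive weights are implicit in \cite{Rosen2016Certifiably}. If $n = 2$ and $\kappa_{12} = 0$, then the data matrix \eqref{Q} is zero and uniqueness fails. Our proof allows some $\kappa_{ij}$ to vanish, as long as the remaining edges connect the nodes.} and a measurement $(\tilde{t}_{ij}, \tilde{R}_{ij}) \in \R^d \times \SO(d)$ of the relative pose
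\begin{equation}
\label{truth}
\true{t}_{ij} \triangleq \true{R}_i\T (\true{t}_j - \true{t}_i), \qquad \true{R}_{ij} \triangleq \true{R}_i\T \true{R}_j .
\end{equation}
The estimator studied in \cite{Rosen2016Certifiably} is a minimizer of:

\begin{problem}[Maximum-likelihood estimation of the poses]
\label{pose_problem}
\begin{equation}
\min_{t_i \in \R^d,\; R_i \in \SO(d)} \; \sum_{(i,j) \in \dEdges} \kappa_{ij} \norm{R_j - R_i \tilde{R}_{ij}}_F^2 + \tau_{ij} \norm{t_j - t_i - R_i \tilde{t}_{ij}}_2^2 .
\end{equation}
\end{problem}

\noindent Everything below is deterministic, so the noise distribution plays no role.

\section{Stating the exactness theorem}

We recall the data matrix of \cite{Rosen2016Certifiably}. The \emph{connection Laplacian} $\tilde{L} \in \Sym(dn)$ has $i$th diagonal block $(\sum_{\{i,k\} \in \mathcal{E}} \kappa_{ik}) I_d$, where $\kappa_{ik} = \kappa_{ki}$. For $(i,j) \in \dEdges$ it has blocks $\tilde{L}_{ij} = \tilde{L}_{ji}\T = -\kappa_{ij} \tilde{R}_{ij}$, and its other blocks vanish. Row $(i,j)$ of $\tilde{T} \in \R^{m \times dn}$ has $-\tilde{t}_{ij}\T$ in its $i$th block and zeros elsewhere. Column $(i,j)$ of the \emph{incidence matrix} $A \in \R^{n \times m}$ is $e_j - e_i$. Finally, $\Omega \in \Sym(m)$ is the diagonal matrix of the $\tau_{ij}$, and $\Pi$ is the orthogonal projector onto $\ker(A \Omega^{1/2})$. Put
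\begin{equation}
\label{Q}
\nQ \triangleq \tilde{L} + \tilde{T}\T \Omega^{1/2} \Pi \Omega^{1/2} \tilde{T} .
\end{equation}
We partition any matrix with $dn$ columns as $M = (M_1 \; \cdots \; M_n)$, with $d$ columns per block. Expanding the squares shows that
\begin{equation}
\label{sos}
\tr(\nQ M\T M) = \sum_{(i,j) \in \dEdges} \kappa_{ij} \norm{M_j - M_i \tilde{R}_{ij}}_F^2 + \norm{\Pi \Omega^{1/2} \tilde{T} M\T}_F^2 ,
\end{equation}
so that $\nQ \succeq 0$. The theorem relates the following two problems.\footnote{Problem~\ref{mle} arises from Problem~\ref{pose_problem} by minimizing over the translations \cite{Rosen2016Certifiably}. This motivates the theorem, but is used in neither its statement nor its proof.}

\begin{problem}[Maximum-likelihood estimation of the rotations]
\label{mle}
\begin{equation}
\min_{R \in \SO(d)^n \subset \R^{d \times dn}} \tr(\nQ R\T R) .
\end{equation}
\end{problem}

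\begin{problem}[Semidefinite relaxation]
\label{sdp}
\begin{equation}
\min_{0 \preceq Z \in \Sym(dn)} \tr(\nQ Z) \qquad \textnormal{s.t.} \quad Z_{ii} = I_d \quad (i = 1, \dotsc, n) .
\end{equation}
\end{problem}

The feasible set of Problem~\ref{sdp} is compact and convex, and contains $U\T U$ for every $U \in \Orthogonal(d)^n$. In particular, its minimizers form a nonempty convex set. Our goal is:

\begin{proposition}[Exactness; Rosen, Carlone, Bandeira and Leonard]
\label{main}
Let $\tQ$ be the matrix obtained from \eqref{Q} when the measurements are replaced by their latent values \eqref{truth}. There is a $\beta > 0$, depending only on $\tQ$, such that whenever $\norm{\nQ - \tQ}_2 < \beta$:
\begin{enumerate}
\item[$(i)$] Problem~\ref{sdp} has exactly one minimizer $Z^*$, and
\item[$(ii)$] $Z^* = {R^*}\T R^*$ for a minimizer $R^* \in \SO(d)^n$ of Problem~\ref{mle}.
\end{enumerate}
\end{proposition}

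\section{Proving exactness}

\subsection{Anchoring the first pose}

For $0 \preceq Q \in \Sym(dn)$, define
\begin{equation}
\label{mu}
\mu(Q) \triangleq \min \left\{ v\T Q v \;\middle|\; v = (v_1, \dotsc, v_n) \in (\R^d)^n, \; \norm{v}_2 = 1, \; v_1 = 0 \right\} .
\end{equation}
We abbreviate $\mu \triangleq \mu(\nQ)$ and $\nu \triangleq \norm{\nQ}_2$, so that $0 \le \mu \le \nu$. The square root of the cost,
\[
\norm{M}_{\nQ} \triangleq \tr(\nQ M\T M)^{1/2} = \norm{M \nQ^{1/2}}_F ,
\]
obeys the triangle inequality. Summing over the rows of $M$ gives
\begin{equation}
\label{bounds}
\norm{M}_{\nQ} \le \sqrt{\nu}\, \norm{M}_F \;\text{ for all } M, \qquad
\norm{M}_{\nQ} \ge \sqrt{\mu}\, \norm{M}_F \;\text{ if } M_1 = 0 .
\end{equation}

\subsection{Rounding a minimizer}

We will split a minimizer into the Gram matrix of its first block row and a remainder of trace $\delta$. Discarding the remainder saves at least $\mu \delta$. Feasibility can then be restored by moving the block row a distance of at most $\delta$. This move is cheap, because a positive semidefinite quadratic form has small slope wherever its value is small.

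\begin{proposition}[Low cost implies exactness]
\label{criterion}
Conclusions $(i)$ and $(ii)$ of Proposition~\ref{main} hold as soon as some $R \in \SO(d)^n$ satisfies
\begin{equation}
\label{hyp}
4 \nu \tr(\nQ R\T R) < \mu^2 .
\end{equation}
\end{proposition}

\begin{proof}
Replacing $R$ by $R_1\T R$, we may assume that $R_1 = I_d$. Let $s \ge 0$ be the square root of the optimal value of Problem~\ref{sdp}. Then $s \le \norm{R}_{\nQ}$, so \eqref{hyp} gives $2 s \sqrt{\nu} < \mu$.

\emph{Rank.} Let $Z = Y\T Y$ be any minimizer. Since $Y_1\T Y_1 = I_d$, the matrix $Y_1 Y_1\T$ is an orthogonal projector. Let $X \triangleq Y_1\T Y$, which is the first block row of $Z$, and let $W \triangleq (I - Y_1 Y_1\T) Y$. Then
\[
Z = X\T X + W\T W, \qquad X_1 = I_d, \qquad W_1 = 0 .
\]
Hence $s^2 = \norm{X}_{\nQ}^2 + \norm{W}_{\nQ}^2$, and $\delta \triangleq \norm{W}_F^2 = dn - \norm{X}_F^2$.

As $X_i\T X_i \preceq Z_{ii} = I_d$, the singular values $\sigma_1, \dotsc, \sigma_{dn}$ of the blocks $X_1, \dotsc, X_n$ lie in $[0,1]$. Replacing them all by $1$ in singular value decompositions of these blocks produces $U \in \Orthogonal(d)^n$ with
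\[
\norm{U - X}_F \le \sum_k (1 - \sigma_k) \le \sum_k (1 - \sigma_k^2) = \delta .
\]
Since $U\T U$ is feasible, \eqref{bounds} gives $s \le \norm{U}_{\nQ} \le \norm{X}_{\nQ} + \sqrt{\nu}\, \delta$. Applying \eqref{bounds} to $W$ and using $\norm{X}_{\nQ} \le s$, we obtain
\begin{equation}
\label{key}
\mu \delta \;\le\; \norm{W}_{\nQ}^2 \;=\; \bigl(s + \norm{X}_{\nQ}\bigr) \bigl(s - \norm{X}_{\nQ}\bigr) \;\le\; 2 s \sqrt{\nu}\, \delta .
\end{equation}
Because $2 s \sqrt{\nu} < \mu$, this forces $\delta = 0$. Thus $Z = X\T X$ and $X = U \in \Orthogonal(d)^n$.

\emph{Uniqueness.} The first block rows of the minimizers form a convex set, and we have just shown that this set lies on the sphere $\norm{X}_F^2 = dn$. It is therefore a single point $X$, and $X\T X$ is the only minimizer.

\emph{Orientation.} The first block of $X - R$ vanishes and $\norm{X}_{\nQ} \le \norm{R}_{\nQ}$, so \eqref{bounds} and \eqref{hyp} give
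\[
\sqrt{\mu}\, \norm{X - R}_F \le \norm{X - R}_{\nQ} \le 2 \norm{R}_{\nQ} < \mu / \sqrt{\nu} \le \sqrt{\mu} .
\]
Thus $\norm{X - R}_F < 1$. If $\det X_i = -1$, the orthogonal matrix $R_i\T X_i$ would have the eigenvalue $-1$, giving $\norm{X_i - R_i}_F \ge 2$. Hence $R^* \triangleq X$ lies in $\SO(d)^n$. It attains the optimal value of the relaxation, so it minimizes Problem~\ref{mle}. \qed
\end{proof}

\subsection{The complete proof}

It remains to check that the latent rotations $\true{R} \triangleq (\true{R}_1 \; \cdots \; \true{R}_n)$ satisfy \eqref{hyp} at low noise.

\begin{proof}[of Proposition~\ref{main}]
We apply \eqref{sos} twice to the noiseless data, writing $\true{T}$ for the noiseless version of $\tilde{T}$.

First take $M = v\T$. If $v\T \tQ v = 0$, then $v_j = \true{R}_{ij}\T v_i$ on every edge. Since $G$ is connected, $v_1 = 0$ then implies $v = 0$. Hence $\mu(\tQ) > 0$.

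Next take $M = \true{R}$. By \eqref{truth} we have $\true{R}_j = \true{R}_i \true{R}_{ij}$ and $\true{T}\, \true{R}\T = -A\T (\true{t}_1 \; \cdots \; \true{t}_n)\T$, while $\Pi \Omega^{1/2} A\T = 0$ by the definition of $\Pi$. Hence $\tr(\tQ\, \true{R}\T \true{R}) = 0$.

So for $\nQ = \tQ$ and $R = \true{R}$, condition \eqref{hyp} reads $0 < \mu(\tQ)^2$, and this strict inequality survives small perturbations. Explicitly, write $\true{\mu} \triangleq \mu(\tQ)$ and $\true{\nu} \triangleq \norm{\tQ}_2$, and set
\begin{equation}
\label{beta}
\beta \triangleq \frac{\true{\mu}^2}{8 d n\, \true{\nu}} \le \frac{\true{\mu}}{16} \le \frac{\true{\nu}}{16} .
\end{equation}
If $\norm{\nQ - \tQ}_2 < \beta$, then $\mu \ge \frac{15}{16} \true{\mu}$ by \eqref{mu}, $\nu \le \frac{17}{16} \true{\nu}$, and $\tr(\nQ \true{R}\T \true{R}) = \tr((\nQ - \tQ) \true{R}\T \true{R}) \le dn \beta$. Therefore
\[
4 \nu \tr(\nQ \true{R}\T \true{R}) \le \tfrac{17}{32}\, \true{\mu}^2 < \left(\tfrac{15}{16}\, \true{\mu}\right)^2 \le \mu^2 ,
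\]
and Proposition~\ref{criterion} applies. \qed
\end{proof}

\section{Conclusion}

We have proved the exactness theorem behind SE-Sync by showing that, at low noise, a minimizer of rank greater than $d$ would be improved by rounding it. The criterion \eqref{hyp} uses nothing about $\nQ$ beyond positive semidefiniteness, and can be evaluated at any estimate, whether or not it is a critical point. The threshold \eqref{beta} is conservative, and we do not claim that it improves on the quantitative bounds known in special cases \cite{Ling2020Solving,McRae2024Benign,Ding2026Global,Guzel2026Spectral}. Dual certificates remain the sharper tool for verifying a computed solution, but the exactness theorem does not require them.

\end{document}
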